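# Critical anchoring for split variational inequality problems in semi-inner product spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the correction step built on the generalized adjoint can solve split variational inequality problems without strong monotonicity. By itself the step can produce unbounded iterates, so we add Halpern's anchor with weights $c/(n+2)$. In Hilbert space every $c>0$ gives strong convergence. Over the class of $2$-uniformly convex smooth Banach spaces, strong convergence is guaranteed exactly when $c>1$ for inverse strongly monotone data, $c\ge 1$ for split minimization, and $c\ge 1/2$ for split feasibility. Boundedness is guaranteed exactly when $c\ge1$, $c\ge1/2$ and $c\ge1/4$, respectively. In particular, the classical weights $1/(n+2)$ can fail. All counterexamples are set in equivalent renormings of $\ell^2$.

## 1 Preliminaries

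All spaces are real. Let $E$ be a smooth Banach space with normalized duality mapping $J$. The semi-inner product of Lumer and Giles [8, 14] is $[x,y]=\langle x,Jy\rangle$. It is linear in $x$, and $[x,\lambda y]=\lambda[x,y]$ for real $\lambda$.

**Definition 1.1.** $E$ is *$2$-uniformly convex* with constant $\mu\in(0,1]$ if
$$\|x+y\|^2\ge\|x\|^2+2[y,x]+\mu\|y\|^2,\qquad \forall x,y\in E. \tag{1.1}$$
It is *$2$-uniformly smooth* with constant $\kappa$ if the reverse inequality holds with $\kappa$ in place of $\mu$.

By Xu [21], these properties are equivalent to the moduli of convexity and of smoothness, respectively, having power type $2$. For instance, $L^p$ is $2$-uniformly convex for $1<p\le2$.

**Lemma 1.1.** *If (1.1) holds, then $J$ maps $E$ onto $E^*$, $J^{-1}$ is $\mu^{-1}$-Lipschitz, and for $x,y\in E$, $\zeta,\delta\in E^*$, $\alpha\in[0,1]$,*
$$[y,x]\le\tfrac12\|x\|^2+\tfrac12\|y\|^2-\tfrac\mu2\|x-y\|^2, \tag{1.2}$$
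$$\|(1-\alpha)x+\alpha y\|^2\le(1-\alpha)\|x\|^2+\alpha\|y\|^2-\mu\alpha(1-\alpha)\|x-y\|^2, \tag{1.3}$$
$$\tfrac12\|\zeta+\delta\|^2\le\tfrac12\|\zeta\|^2+\langle J^{-1}\zeta,\delta\rangle+\tfrac1{2\mu}\|\delta\|^2. \tag{1.4}$$

These are the standard consequences of the $\mu$-strong convexity of $\frac12\|\cdot\|^2$. Inequality (1.4) follows by Fenchel conjugation.

Throughout, $E_1$ is smooth and $2$-uniformly convex with constant $\mu$, $E_2$ is smooth, and $A:E_1\to E_2$ is a nonzero bounded linear operator.

**Definition 1.2** [12, 13]**.** The *generalized adjoint* $A^+:E_2\to E_1$ is defined by $[Ax,y]=[x,A^+y]$. Thus $A^+=J_1^{-1}A^*J_2$.

**Definition 1.3.** Let $g:E_2\to E_2$ and $L>0$.

1. $g$ is of *class $\mathcal M$* if $\langle y-y',J_2gy-J_2gy'\rangle\ge L^{-1}\|J_2gy-J_2gy'\|^2$ for all $y,y'$.
2. For $m\in\{1,2\}$, $g$ is of *class $\mathcal G_m$* if $J_2g$ is the derivative of a function $\varphi$ such that $\min\varphi=0$, $\varphi^{1/m}$ is convex, and
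$$\varphi(y+h)\le\varphi(y)+[h,gy]+\tfrac L2\|h\|^2,\qquad\forall y,h\in E_2. \tag{1.5}$$

**Remark 1.1.** We have $\mathcal G_2\subset\mathcal G_1\subset\mathcal M$, with the same $L$. Indeed, $\varphi-\langle\cdot,J_2gy\rangle$ is minimal at $y$, so minimizing (1.5) at $y'$ over $h$ gives
$$\varphi(y')\ge\varphi(y)+[y'-y,gy]+\tfrac1{2L}\|J_2gy'-J_2gy\|^2,$$
and we add the symmetric inequality. In particular $\|gy\|^2\le2L\varphi(y)$. Also, if $\varphi(p)=0$, then $\varphi(p+t(y-p))\le t^m\varphi(y)$ for $t\in[0,1]$. Differentiating at $t=1$ gives
$$m\varphi(y)\le[y-p,gy]. \tag{1.6}$$

We study the following problem, whose solution set $S$ is assumed nonempty:
$$\text{find } x\in E_1 \text{ such that } g(Ax)=0. \tag{1.7}$$

**Some special cases:**

**1.** Let $E_2$ be a Hilbert space, $C_2\subset E_2$ closed and convex, $f$ a $\sigma$-inverse strongly monotone mapping, and $0<\gamma\le2\sigma$. Then $P_{C_2}(I-\gamma f)$ is nonexpansive, so $g=I-P_{C_2}(I-\gamma f)$ is of class $\mathcal M$ with $L=2$. Problem (1.7) asks for $x$ with $Ax\in C_2$ and
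$$\langle fAx,y-Ax\rangle\ge0,\qquad\forall y\in C_2. \tag{1.8}$$
This is the split variational inequality problem of [6, 12] with a trivial first inequality.

**2.** Let $E_2$ be a Hilbert space and $\theta$ a lower semicontinuous convex function on it with minimum $0$. Then $g=I-\operatorname{prox}_\theta$ is of class $\mathcal G_1$ with $L=1$. Problem (1.7) is a split minimization problem.

**3.** Let $E_2$ be uniformly convex and $2$-uniformly smooth with constant $\kappa$, and let $P_C$ be the metric projection onto a closed convex set $C$. Then $g=I-P_C$ is of class $\mathcal G_2$, with $\varphi=\frac12\operatorname{dist}(\cdot,C)^2$ and $L=\kappa$. Problem (1.7) is the split feasibility problem [5]. A second constraint $x\in C_1$ is absorbed by passing to the operator $x\mapsto(x,Ax)$.

Kazmi and Furkan [12] brought $A^+$ into the study of split variational inequalities. Their operators are strongly monotone. Hence the first inequality alone determines the solution, and their proof treats the $A^+$ term as a small perturbation. In Hilbert space the corresponding term does the work of solving the problem [5, 6]. Adding Halpern's anchor there gives strong convergence for all weights $c/(n+2)$, $c>0$ [9, 11, 20].

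The convergence results we know in Banach spaces update a dual variable or project onto auxiliary sets [16, 18, 22], or keep a regularization parameter fixed [3]. The obstacle to a direct step is that non-Euclidean descent is not Fejér monotone; see, for example, [15].

This leads to our question: *can the $A^+$ step solve (1.7), and how much anchoring does it need?* We obtain the following exact ranges of $c$.

| data | iterates always bounded | iterates always strongly convergent |
|---|---|---|
| $\mathcal M$ (variational inequality) | $c\ge1$ | $c>1$ |
| $\mathcal G_1$ (minimization) | $c\ge1/2$ | $c\ge1$ |
| $\mathcal G_2$ (feasibility) | $c\ge1/4$ | $c\ge1/2$ |

To our knowledge these thresholds are new. Several ingredients are not. The anchored step can be read as a generalized conditional gradient step [1, 4]. Our Lyapunov function for the class $\mathcal M$ is modelled on the gap function for best response dynamics [10] and on the Hilbert space potential for Halpern's iteration [7]. In Hilbert space the value $c=1$ is known to mark a change in the rate of the residual [17], though not in convergence itself. Prescribing a trajectory and then interpolating the data is a standard way to build worst cases [19].

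## 2 Iterative Algorithms

Fix an anchor $\bar x\in E_1$ and constants $\rho>0$, $c\ge0$. Put $\alpha_n=c/(n+2)$.

**Iterative Algorithm 2.1.** Given $x_0\in E_1$, compute
$$x_{n+1}=\alpha_n\bar x+(1-\alpha_n)x_n-\rho A^+g(Ax_n),\qquad n=0,1,2,\dots \tag{2.1}$$

In Case 1 this takes the following form.

**Iterative Algorithm 2.2.** Given $x_0\in E_1$, compute
$$x_{n+1}=\alpha_n\bar x+(1-\alpha_n)x_n+\rho A^+\big(P_{C_2}(Ax_n-\gamma fAx_n)-Ax_n\big).$$

For $c=0$, this is Algorithm 2.3 of [12] with $C_1=E_1$, $F=0$ and constant relaxation.

For the problem $x\in C_1$, $Ax\in C_2$, define $\mathcal Ax=(x,Ax)\in E_1\oplus_2E_2$. Case 3 then gives the next scheme.

**Iterative Algorithm 2.3.** Given $x_0\in E_1$, compute
$$x_{n+1}=\alpha_n\bar x+(1-\alpha_n)x_n-\rho\,\mathcal A^+\big(x_n-P_{C_1}x_n,\;Ax_n-P_{C_2}Ax_n\big).$$

## 3 Main Results

We first prove that the conditions in the table are sufficient.

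**Theorem 3.1.** *Let $\rho L\|A\|^2<\mu$, and let $\{x_n\}$ be generated by Iterative Algorithm 2.1.*

*(a) Suppose that $g\in\mathcal M$ and $c\ge1$, or that $g\in\mathcal G_m$ and $c\ge1/(2m)$. Then $\{x_n\}$ is bounded, $\|g(Ax_n)\|=O(n^{-1/2})$, and all weak cluster points of $\{x_n\}$ lie in $S$.*

*(b) Suppose that $g\in\mathcal M$ and $c>1$, or that $g\in\mathcal G_m$ and $c\ge1/m$. Then $\{x_n\}$ converges strongly to the point $z\in S$ nearest to $\bar x$.*

**Proof.** After a translation we may assume $\bar x=0$. For $z'\in S$, Definition 1.3(1) gives
$$\|g(Ax)\|^2\le L[Ax-Az',gAx]. \tag{3.1}$$
Averaging (3.1) over two points $z'$ shows that $S$ is convex. It is also closed, so $z$ is well defined.

Suppose that $\{x_n\}$ is bounded and $gAx_n\to0$. If a subsequence tends weakly to $x$, then Definition 1.3(1), applied to $Ax_n$ and $Ax$, gives $gAx=0$. Hence weak cluster points lie in $S$, and $\liminf\|x_n\|\ge\|z\|$. By uniform convexity, it is then enough for (b) to prove $\limsup\|x_n\|\le\|z\|$.

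Put
$$\Lambda=1/c,\qquad r_n=\alpha_n/\alpha_{n-1}=1-\Lambda\alpha_n,\qquad w_n=-\frac{\rho}{\alpha_n}A^+g(Ax_n).$$
Then $x_{n+1}=(1-\alpha_n)x_n+\alpha_nw_n$. We consider only $n$ so large that $\mu(1-\alpha_n)-\rho L\|A\|^2\ge\nu$, for a fixed $\nu\in(0,\mu)$.

*The class $\mathcal M$.* Here $\Lambda\le1$. Let
$$\zeta_n=\rho A^*J_2g(Ax_n)=-\alpha_nJ_1w_n,\qquad d=x_{n+1}-x_n,\qquad\delta=\zeta_{n+1}-\zeta_n.$$
Then $\langle d,\delta\rangle\ge\|\delta\|^2/(\rho L\|A\|^2)$ and $J_1^{-1}\zeta_n=-d-\alpha_nx_n$. By (1.4),
$$\tfrac12\|\zeta_{n+1}\|^2+\alpha_n\langle x_{n+1},\zeta_{n+1}\rangle\le\tfrac12\|\zeta_n\|^2+\alpha_n\langle x_{n+1},\zeta_n\rangle-(1-\alpha_n)\langle d,\delta\rangle+\tfrac1{2\mu}\|\delta\|^2.$$
The last two terms have a nonpositive sum. Set
$$q_n=\tfrac12r_n^2\|w_n\|^2-r_n[x_n,w_n],\qquad p_n=[w_n-x_n,w_n].$$
Dividing by $\alpha_n^2$, we obtain
$$q_{n+1}\le\tfrac12\|w_n\|^2-[x_n,w_n]-\alpha_np_n\le q_n-(1-\Lambda)\alpha_np_n.$$
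By (1.2) and (1.3),
$$\alpha_np_n\ge\tfrac12\|x_{n+1}\|^2-\tfrac12\|x_n\|^2+\tfrac\mu2\alpha_n\|w_n-x_n\|^2.$$
So $\mathcal E_n=q_n+\frac{1-\Lambda}2\|x_n\|^2$ satisfies
$$\mathcal E_{n+1}\le\mathcal E_n-\tfrac{(1-\Lambda)\mu}2\,\alpha_n\|w_n-x_n\|^2. \tag{3.2}$$
By (3.1), $[x_n,w_n]\le[z,w_n]\le\|z\|\|w_n\|$. Therefore
$$\mathcal E_n\ge\tfrac12(r_n\|w_n\|-\|z\|)^2-\tfrac12\|z\|^2+\tfrac{1-\Lambda}2\|x_n\|^2. \tag{3.3}$$
Thus $\{w_n\}$ is bounded, and so is $\{x_n\}$, by convexity. Now (3.1) gives $\|gAx_n\|^2=O(\alpha_n)$. This proves (a).

If $\Lambda<1$, then (3.2), (3.3) and $\sum\alpha_n=\infty$ give a subsequence along which $w_n-x_n\to0$. Along it,
$$\|w_n\|^2=p_n+[x_n,w_n]\le o(1)+\|z\|\|w_n\|.$$
Since $\liminf\|x_n\|\ge\|z\|$, both $\|x_n\|$ and $\|w_n\|$ tend to $\|z\|$ along the subsequence, and $[x_n,w_n]\to\|z\|^2$. The monotone sequence $\mathcal E_n$ therefore has limit $-\frac\Lambda2\|z\|^2$. Then (3.3) gives $\limsup\|x_n\|\le\|z\|$, which proves (b).

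*The classes $\mathcal G_m$.* Put $e_n=\rho\varphi(Ax_n)/\alpha_n$, and now let $\mathcal E_n=r_ne_n+\frac12\|x_n\|^2$. We write $x,w$ for $x_n,w_n$. From (1.5),
$$r_{n+1}e_{n+1}\le e_n-\alpha_n[w-x,w]+\tfrac12\rho L\|A\|^2\alpha_n\|w-x\|^2.$$
Together with (1.3), this gives $\mathcal E_{n+1}\le\mathcal E_n+\alpha_n\Gamma_n$, where
$$\Gamma_n=\Lambda e_n+[x,w]-\tfrac12\|w\|^2-\tfrac12\|x\|^2-\tfrac\nu2\|w-x\|^2. \tag{3.4}$$
Also, (1.6) gives $me_n\le[z-x,w]$.

Let $\Lambda\le2m$. Then $\Lambda e_n\le(2+\frac\nu2)[z-x,w]-\frac\nu2e_n$. By (1.2),
$$-[x,w]-\tfrac12\|w\|^2-\tfrac12\|x\|^2\le-\tfrac\mu2\|w+x\|^2.$$
Moreover $\|w+x\|^2+\|w-x\|^2\ge\|w\|^2+\|x\|^2$. Consequently
$$\Gamma_n\le3\|z\|\|w\|+\tfrac\nu2\|x\|\|w\|-\tfrac\nu2(\|w\|^2+\|x\|^2)-\tfrac\nu2e_n\le\tfrac9\nu\|z\|^2-\tfrac\nu2\mathcal E_n.$$
Hence $\{\mathcal E_n\}$ is bounded. Since $\|gAx_n\|^2\le2L\varphi(Ax_n)=O(\alpha_n)$, (a) follows.

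Let $\Lambda\le m$, and put $d_n=\|w-z\|+\|w-x\|$. Using $\Lambda e_n\le[z-x,w]$ in (3.4), and then (1.2), we get
$$\Gamma_n\le\tfrac12(\|z\|^2-\|x\|^2)-\tfrac\nu4d_n^2\le o(1)-\tfrac\nu4d_n^2.$$
We have $\|x-z\|\le d_n$ and $\|w\|\le\|z\|+d_n$. Hence $\mathcal E_n-\frac12\|z\|^2\le Cd_n(1+d_n)$ for some constant $C$.

Fix $\varepsilon>0$. For large $n$, the sequence $\mathcal E_n$ decreases by at least a fixed multiple of $\alpha_n$ whenever $\mathcal E_n\ge\frac12\|z\|^2+\varepsilon$. At all other times it increases by at most $o(\alpha_n)$. Since $\sum\alpha_n=\infty$, we conclude that $\limsup\mathcal E_n\le\frac12\|z\|^2$. This proves (b). ∎

Next we show that none of these conditions can be weakened.

**Theorem 3.2.** *In each case below there exist a space $E_1$, equal to $\ell^2$ with an equivalent $2$-uniformly convex and $2$-uniformly smooth norm, a Hilbert space $E_2$, and an operator $A$, with the following property. Whenever $0<\rho\|A\|^2<\mu/2$, there exist $g$ in the stated class, with $L=1$ and $S\neq\emptyset$, and $x_0\in E_1$, such that the sequence (2.1) with $\bar x=0$ behaves as stated.*

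1. *Class $\mathcal G_m$, $0\le c<1/(2m)$: $\|x_n\|\to\infty$, although $0\in S$.*
2. *Class $\mathcal G_m$, $1/(2m)\le c<1/m$: $\{x_n\}$ does not converge weakly.*
3. *Class $\mathcal M$, $0\le c<1$: $\|x_n\|\to\infty$, although $0\in S$.*
4. *Class $\mathcal M$, $c=1$: $\{x_n\}$ has no strongly convergent subsequence.*

*For the class $\mathcal G_2$, one can take $g=I-P_C$ with $C$ closed and convex.*

The iterates will follow a stationary random process in the time variable $\log n$. Whether such a trajectory comes from an admissible $g$ is decided by a single correlation function $K$. Lemma 3.1 designs $K$, and Lemma 3.2 realizes it approximately by a norm.

Let $C_b^4$ be the space of functions on $\mathbb R$ that are bounded and continuous together with four derivatives. For $K\in C_b^4$, put $B=-K'(0)$, $K_\infty=\limsup_{u\to+\infty}K(u)$, and
$$G(u)=mB(e^{-u/m}-1)+K(0)-K(u),$$
$$N(u)=e^{u/2}\big(K(0)-K(u)\big)+e^{-u/2}\big(K(0)-K(-u)\big).$$
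Consider the following conditions.

- **(P)** $B>0$, $G''(0)>0$, $G(u)>0$ for $u\ne0$, and $K_\infty<\min\{0,K(0)-mB\}$.
- **(Q)** $K(0)>0>K_\infty$, and there is $u_0>0$ such that $N>0$ on $[u_0,\infty)$, while on $[0,u_0]$ we have $N''>0$ if $c<1$ and $N''''>0$ if $c=1$.

Both conditions are preserved by positive multiples, and both are open in $C_b^4$. Near $0$, openness follows from the conditions on derivatives, since $G(0)=G'(0)=0$ for every $K$. Near infinity, it follows from the bounds on $K_\infty$ and the exponential factors.

**Lemma 3.1.** *In each case below there exist $R>0$ and $\psi\in C_c^\infty(\mathbb R)$ such that $W=-\psi'-c\psi$ satisfies*
$$W(0)=1,\qquad|cR+W(u)|<cR+1\quad(u\neq0), \tag{3.5}$$
*and $K=\psi-R$ has the stated properties.*

*(i) If $0\le c<1/(2m)$: (P) and $K(0)>mB$.*

*(ii) If $1/(2m)\le c<1/m$: (P).*

*(iii) If $1/2\le c\le1$: (Q).*

**Proof.** We choose positive numbers $\beta,\ell,R$ with $c\beta<\ell<1+2cR$, as follows.

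- In (i), take $\beta>m/(1-mc)$ with $c\beta<1$, which is possible because $2mc<1$. Then take $\ell\in(c\beta,1)$ and $R<\beta-m(1+c\beta)$.
- In (ii), take $\beta>m/(1-mc)$, $\ell=1+c\beta$ and $R=\beta$.
- In (iii), take $\beta=\frac12$, $\ell=\frac34$ and $R=\frac14$.

For small $\varepsilon>0$, let $W$ be a smooth function supported in $[u_--\varepsilon,u_++\varepsilon]$ such that

- $W(u)=1-\varepsilon u^2e^{-u}$ on $[-\varepsilon,u_+]$, and $0\le W<1$ on $[u_+,u_++\varepsilon]$;
- $-\ell\le W(u)\le1-\varepsilon u^2e^{-u}$ on $[-2\varepsilon,-\varepsilon]$;
- $W=-\ell$ on $[u_-,-2\varepsilon]$, and $-\ell\le W\le0$ on $[u_--\varepsilon,u_-]$.

Since $c\beta<\ell$, we can slide the two end cutoffs until
$$\int_0^\infty e^{c\tau}W(\tau)\,d\tau=\beta=-\int_{-\infty}^0e^{c\tau}W(\tau)\,d\tau.$$
Put $\psi(u)=\int_u^\infty e^{c(\tau-u)}W(\tau)\,d\tau$. Then $\psi$ has compact support, $\psi(0)=\beta$, $B=1+c\beta$, and (3.5) holds.

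As $\varepsilon\to0$, the points $u_\pm$ tend to finite nonzero limits. The function $\psi$ converges uniformly to one that increases from $0$ to $\beta$ on the left of $0$ and decreases strictly from $\beta$ to $0$ on the right.

In (i) and (ii) we have $\beta>mB$, and direct differentiation gives
$$G'+cG=W-1+B(1-cm)(1-e^{-u/m}).$$
The right side is negative for $u<0$. For small $\varepsilon$ it is positive on $(0,u_+]$. Since $G(0)=0$, it follows that $G>0$ on both sets. For $u\ge u_+$ we have $G\ge\beta-mB-O(\varepsilon)>0$. Finally, $G''(0)=B(1-cm)/m>0$ and $K_\infty=-R$. This proves (P). In (i), the choice of $R$ gives $K(0)>mB$.

In (iii), put $\Delta=1-W$. Solving $\psi'+c\psi=\Delta-1$ forwards and backwards from $0$ gives, for $u>0$,
$$N(u)=\frac{2B}{c}\Big(\cosh\frac u2-\cosh\big(cu-\tfrac u2\big)\Big)+\int_0^u\big(e^{-\lambda}\Delta(-\tau)-e^{\lambda}\Delta(\tau)\big)\,d\tau,$$
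where $\lambda=\frac u2-c(u-\tau)$. The first term is nonnegative, and $2\lambda\le\tau$ because $c\ge\frac12$.

For $0\le\tau\le u_*=\min\{u_+,|u_-|\}$ we have $\Delta(-\tau)\ge e^{2\tau}\Delta(\tau)$. The integrand is then at least $e^{-\lambda}\Delta(\tau)(e^{2\tau}-e^\tau)$. Hence $N(u)$ is at least a positive multiple of $u^4$ on $[0,u_*]$.

The function $N$ is even, and $N''(0)=2(1-c)B$. So $N''(0)>0$ if $c<1$, and $N''''(0)>0$ if $c=1$. For $u\ge u_*$ and small $\varepsilon$, the uniform limit of $\psi$ shows that $N(u)>0$. Since $K(0)=\frac14$ and $K_\infty=-\frac14$, (Q) holds. ∎

**Lemma 3.2.** *Let $R,\psi,W$ be as in Lemma 3.1. There exist a probability space $\Omega$, with $H=L^2(\Omega)$ separable, an equivalent norm $\|\cdot\|$ on $H$ that is $2$-uniformly convex and $2$-uniformly smooth, and a stationary process $(U_s)_{s\in\mathbb R}$, with the following properties. Here $\langle x,y\rangle=\mathbb E[xy]$ and $V_s=-U_s'-cU_s$.*

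*(i) The curve $s\mapsto U_s\in L^\infty$ is smooth with bounded derivatives, $\mathbb EU_0\ne0$, and $\|V_s\|=1$.*

*(ii) The numbers $\|x\|$ and $\langle y,Jx\rangle$ depend only on the joint law of $(x,y)$. The map $J:L^\infty\setminus\{0\}\to L^\infty$ is smooth. Its derivatives are bounded on each set $\{x:\|x\|_\infty\le C,\ \|x\|\ge\frac12\}$.*

*(iii) A positive multiple of $K(u)=\langle U_{s+u},JV_s\rangle$ is as close as desired to $\psi-R$ in $C_b^4$.*

**Proof.** Choose $T$ with $\operatorname{supp}\psi\subset(-T/2,T/2)$. Let $\vartheta$ be uniform on $[-T/2,T/2)$. Independently, let $b_j$ $(j\in\mathbb Z)$ be independent Bernoulli variables with small mean $\eta>0$. Define the stationary process
$$U_s=-R+\sum_jb_j\,\psi(s+\vartheta-jT).$$
Then $V_0=cR+b_0W(\vartheta)$, and $\mathbb EU_0<0$ for small $\eta$.

Take $t_0\in(cR,cR+1)$. Let $\Theta$ be a smooth, odd, nondecreasing function that vanishes on $[-t_0,t_0]$, is positive at $cR+1$, and has a compactly supported derivative. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(t)=\delta t+\Theta(t)$, with $\delta>0$. Let $\|\cdot\|$ be the norm whose unit ball is
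$$\{x:\mathbb E\Phi(x)\le\mathbb E\Phi(V_0)\}.$$
Since $\Phi''$ lies between two positive constants, this norm is equivalent to that of $H$. Its duality mapping is
$$Jx=\|x\|\,\frac{\Phi'(\hat x)}{\mathbb E[\hat x\,\Phi'(\hat x)]},\qquad\hat x=x/\|x\|.$$
The denominator is at least $\mathbb E\Phi(V_0)>0$. This formula and the implicit function theorem give (ii). The formula also shows that $J$ is Lipschitz, so the norm is $2$-uniformly smooth.

For unit vectors $x,y$,
$$\mathbb E\Phi\Big(\frac{x+y}2\Big)\le\mathbb E\Phi(V_0)-\frac\delta8\|x-y\|_2^2.$$
The functional $\mathbb E\Phi$ is Lipschitz on the unit ball. Hence $1-\|\frac{x+y}2\|$ is at least a constant times $\|x-y\|^2$, and the norm is $2$-uniformly convex.

Finally, $K(u)$ is a positive multiple of $\delta\,\mathbb E[V_0U_u]+\mathbb E[\Theta(V_0)U_u]$. The second term equals
$$\frac\eta T\int\Theta\big(cR+W(\tau)\big)\Big(-R+\psi(u+\tau)+\eta\sum_{j\ne0}\psi(u+\tau-jT)\Big)\,d\tau.$$
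By (3.5), when $t_0$ is close to $cR+1$, the weight $\Theta(cR+W(\tau))$ is nonnegative and supported near $\tau=0$. Choosing $t_0$, then $\eta$, then $\delta$ proves (iii). ∎

**Proof of Theorem 3.2.** Since $\mathcal G_1\subset\mathcal M$, Case 3 with $c<\frac12$ follows from Case 1. In the remaining cases we apply Lemmas 3.1 and 3.2. By openness, the function $K$ of Lemma 3.2 satisfies (P) in Cases 1 and 2, and (Q) in Cases 3 and 4. In Case 1 it also satisfies $K(0)>mB$.

Let $E_1=(H,\|\cdot\|)$ and $E_2=H$, and let $A$ be the identity. Then $A^+=J^{-1}$.

*Step 1. The trajectory.* Put
$$a(s)=\begin{cases}s&\text{in Cases 1 and 3},\\ 1+\frac{\varepsilon_1}2\sin\log s&\text{in Case 2},\\ 1+1/s&\text{in Case 4},\end{cases}$$
where $\varepsilon_1\in(0,\frac12)$ is fixed in Step 2. For large $s$, define
$$x(s)=a(s)U_s,\qquad\xi(s)=\rho^{-1}J\big((1-ce^{-s})x(s)-x(\log(e^s+1))\big),\qquad y(s)=x(s)-\xi(s).$$
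If $g(x(s))=\xi(s)$ for all large $s$, then $x_n=x(\log(n+2))$ satisfies (2.1) for all large $n$. Our task is to find such a $g$.

By Taylor's formula, the argument of $J$ equals
$$a(s)e^{-s}\Big(V_s-\frac{a'(s)}{a(s)}U_s+O(e^{-s})\Big).$$
The error estimate holds in $L^\infty$, for each derivative as well. Also $a^{(k)}/a\to0$ for every $k\ge1$. By Lemma 3.2(ii), as $s\to\infty$,
$$\frac{y(s+u)}{a(s)}-U_{s+u}\to0,\qquad\frac{\rho e^s}{a(s)}\,\xi(s+u)-e^{-u}JV_{s+u}\to0. \tag{3.6}$$
These limits hold in $L^\infty$, locally uniformly in $u$, together with four derivatives in $u$.

Put $\omega(s)=\rho^{-1}a(s)^2e^{-s}$. Taking $u=0$ in (3.6) gives
$$\langle\xi(s),y(s')\rangle=\omega(s)\frac{a(s')}{a(s)}\big(K(s'-s)+o(1)\big)\qquad\text{as }\min\{s,s'\}\to\infty. \tag{3.7}$$
For $s_0$ large and $s_0\le s\le s'$, we also have
$$\omega(s')\le e^{-(s'-s)/2}\omega(s),\qquad a(s')\ge(1-\varepsilon_1)a(s). \tag{3.8}$$
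Below, all parameters lie in $[s_0,\infty)$, and $s_0$ is increased finitely many times.

*Step 2. Cases 1 and 2.* Let $\Pi(s)=-\int_s^\infty\langle\xi,y'\rangle$. By (3.6), $\Pi'=-(B+o(1))\omega$. Since $\omega'/\omega\to-1$, we get $\Pi=(B+o(1))\omega$. We claim that
$$G_s(u):=\frac1{\omega(s)}\Big\{m\Pi(s)\Big[\Big(\frac{\Pi(s+u)}{\Pi(s)}\Big)^{1/m}-1\Big]-\langle\xi(s),y(s+u)-y(s)\rangle\Big\}\ge0. \tag{3.9}$$

By construction $G_s(0)=G_s'(0)=0$. By (3.6), $G_s\to G$ locally uniformly with two derivatives. So (P) gives (3.9) on any fixed interval $|u|\le u_1$, once $s_0$ is large.

By (P), there are $\delta_1>0$ and $u_1$ such that $K(u)\le\min\{0,K(0)-mB\}-\delta_1$ for $u\ge u_1$. For these $u$, (3.7) and (3.8) give
$$G_s(u)\ge K(0)-mB-(1-\varepsilon_1)K(u)-o(1)\ge\delta_1-\varepsilon_1\|K\|_\infty-o(1).$$
This is positive if we fix $\varepsilon_1<\delta_1/\|K\|_\infty$.

For $u\le-u_1$, we have $\Pi(s+u)/\Pi(s)\ge\frac12e^{u_1/2}$. The inner product in (3.9) is at most $(3\|K\|_\infty+o(1))\omega(s)$ in absolute value. Hence (3.9) holds here too, provided $u_1$ was chosen large enough. The claim is proved.

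Define affine functions on $H$ by
$$l_s(y)=\Pi(s)^{1/m}\Big(1+\frac{\langle\xi(s),y-y(s)\rangle}{m\Pi(s)}\Big).$$
Their slopes are bounded, and (3.9) says that $l_s(y(s'))\le\Pi(s')^{1/m}$.

There is a point $z$ with $l_s(z)\le0$ for all $s$. In Case 1 we take $z=0$, using (3.7) and $K(0)>mB$. In Case 2 we take a weak cluster point of the bounded curve $y(s')$ as $s'\to\infty$, using $\Pi(s')\to0$.

Therefore $h=\max\{0,\sup_sl_s\}$ is convex and Lipschitz, with $h(z)=0$ and $h(y(s))=\Pi(s)^{1/m}$. It follows that $\xi(s)\in\partial(h^m)(y(s))$. Let
$$\varphi(x)=\min_{y\in H}\big\{h(y)^m+\tfrac12\|x-y\|_2^2\big\},\qquad g=\nabla\varphi.$$
By the standard properties of the Moreau envelope [2], $g$ is $1$-Lipschitz, $\varphi(z)=0$, and $g(x(s))=g(y(s)+\xi(s))=\xi(s)$. For $m=1$, this $g$ is of class $\mathcal G_1$.

For $m=2$, we have $\varphi(x)=\frac12\operatorname{dist}((x,0),C)^2$, where
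$$C=\{(y,t)\in H\oplus\mathbb R:\ t\ge\sqrt2\,h(y)\}.$$
So we may use $E_2=H\oplus\mathbb R$, $Ax=(x,0)$ and $g=I-P_C$. This leaves $A^+gA$ and $\|A\|$ unchanged.

*Step 3. Cases 3 and 4.* We claim that the set $\{(y(s),\xi(s)):s\ge s_0\}\cup\{(0,0)\}$ is monotone in $H\times H$. By (3.7) and $K(0)>0$, we have $\langle\xi(s),y(s)\rangle>0$.

Let $s'=s+u$ with $u\ge u_1$, where $u_1$ is so large that $\sup_{u\ge u_1}K(u)<0$. By (3.7) and (3.8),
$$\langle\xi(s),y(s)-y(s')\rangle\ge(K(0)-o(1))\,\omega(s),\qquad|\langle\xi(s'),y(s')-y(s)\rangle|\le C_0e^{-u/2}\omega(s),$$
with $C_0$ depending only on $K$. So monotonicity holds for these pairs, once $u_1$ is large enough.

For $0\le u\le u_1$, consider
$$N_s(u)=\omega(s)^{-1}\big\langle\xi(s+\tfrac u2)-\xi(s-\tfrac u2),\;y(s+\tfrac u2)-y(s-\tfrac u2)\big\rangle.$$
This function is even and vanishes at $0$. By (3.6), it tends to $N$ locally uniformly with four derivatives. So (Q) gives $N_s>0$ on $[u_0,u_1]$. If $c<1$, it also gives $N_s\ge0$ on $[0,u_0]$.

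If $c=1$, then $N_s''''>0$ on $[0,u_0]$. By Taylor's formula, it suffices to prove that $N_s''(0)=2\langle\xi',y'\rangle/\omega$ is positive. Put
$$w=x+x',\qquad q=\tfrac12\|w\|^2-\langle x,Jw\rangle.$$
We have $\xi=-\rho^{-1}e^{-s}(Jw+O(e^{-s}))$, also after one differentiation, and $y'=w-x+O(e^{-s})$. Since $(\frac12\|w\|^2)'=\langle w,(Jw)'\rangle$, it follows that
$$\rho e^s\langle\xi',y'\rangle=\langle w-x,\,Jw-(Jw)'\rangle+O(e^{-s})=-q'+O(e^{-s}).$$
By stationarity, $q=a^2q_0(a'/a)$, where
$$q_0(t)=\tfrac12\|V_0-tU_0\|^2+\langle U_0,J(V_0-tU_0)\rangle.$$
The function $q_0$ is smooth near $0$, and $q_0(0)=\frac12+K(0)>0$. Since $a=1+1/s$, we get $-q'=2q_0(0)s^{-2}+O(s^{-3})$. Hence $N_s''(0)>0$ for large $s$, and the claim is proved.

Extend the monotone set to a maximal monotone operator $\mathcal B$. By Minty's theorem [2], $g=I-(I+\mathcal B)^{-1}$ is defined on all of $H$ and is firmly nonexpansive. So it is of class $\mathcal M$ with $L=1$. It satisfies $g(0)=0$ and $g(x(s))=\xi(s)$.

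*Step 4. Conclusion.* In every case, $x_n=x(\log(n+2))$ satisfies (2.1) for $n\ge n_0$. By Lemma 1.1, $\rho A^+gA$ has Lipschitz constant at most $\rho\|A\|^2/\mu<\frac12\le1-\alpha_n$. By the contraction principle, (2.1) can therefore be solved for $x_n$ given $x_{n+1}$. Going backwards from $n_0$ gives the initial point $x_0$.

In Cases 1 and 3, $\|x_n\|=\|U_0\|\log(n+2)\to\infty$. In Case 2, $\mathbb Ex_n=a(\log(n+2))\,\mathbb EU_0$ has no limit. In Case 4, $a\to1$, and for all large $u$,
$$\|U_s-U_{s+u}\|\ge\langle U_s-U_{s+u},JV_s\rangle=K(0)-K(u)>K(0)>0.$$
So no subsequence of $\{x_n\}$ is Cauchy. ∎

Specializing to the variational inequality (1.8) gives the following.

**Corollary 3.1.** *Assume the setting of special case 1 of Section 1, and let $2\rho\|A\|^2<\mu$. If $c>1$, then Iterative Algorithm 2.2 converges strongly to the solution of (1.8) nearest to $\bar x$. If $c=1$, its iterates are bounded but need not converge strongly. If $c<1$, they may be unbounded.*

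For the negative statements, take $C_2=E_2$, $\gamma=1$ and $f=g$ in Theorem 3.2. Applying Theorem 3.1 to $\mathcal A$ and $C_1\times C_2$ gives the next result.

**Corollary 3.2.** *Let $E_1,E_2$ be $2$-uniformly smooth with constants $\kappa_1,\kappa_2$, and let $E_2$ be uniformly convex. Let $C_i\subset E_i$ be closed and convex, with $C_1\cap A^{-1}C_2\ne\emptyset$. If $c\ge\frac12$ and*
$$\rho\max\{\kappa_1,\kappa_2\}(1+\|A\|^2)<\mu,$$
*then Iterative Algorithm 2.3 converges strongly to the point of $C_1\cap A^{-1}C_2$ nearest to $\bar x$.*

**Remark 3.1.** The thresholds are exact over the class of spaces considered. We have not determined them for an individual space such as $L^p$, $1<p<2$. Also, when $E_2$ is not a Hilbert space, the class $\mathcal M$ requires monotonicity of $J_2g$, which differs from accretivity of $g$. Sunny nonexpansive retractions in such a second space are therefore not covered.
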